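# The Query Complexity of Nearly Popular Matchings under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of the minimum unpopularity margin for $n$ applicants under a matroid constraint given by an oracle. For preference lists with or without ties, we prove that the randomized query complexity of attaining a ratio $\alpha\ge1$ is $2^{\Theta(n/\alpha^2)}$, up to a polynomial factor. If partial orders and parallel edges are allowed, then polynomially many queries cannot attain any ratio $o(n)$.

## 1 Introduction

This paper is about assigning applicants to posts when no assignment wins or ties every majority vote. A matching is popular if no other matching defeats it in a vote of the applicants. Abraham, Irving, Kavitha and Mehlhorn [1] showed how to find a popular matching when one exists. Kamiyama [7] did the same for strict preferences when each post has a matroid given by an oracle. His result has been extended to ties [8], to weighted applicants [6], and to partial orders with an arbitrary matroid on the edges [10].

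When there is no popular matching, one may minimize the *unpopularity margin*, the largest majority by which a matching can be defeated. McCutchen [11] introduced this problem and proved it NP-hard. For posts of capacity one, Huang, Kavitha, Michail and Nasre [5] gave instance-dependent bounds on the margin. In the same setting, Kavitha, Király, Matuschke, Schlotter and Schmidt-Kraepelin [9] showed that margin at most $k$ can be decided in polynomial time for fixed $k$, and proved parameterized hardness. We know of no published approximation guarantee or query lower bound for this problem under general matroid constraints.

We determine how far the algorithm of [7] can be extended from margin zero to positive margins. Suppose that there are $n$ applicants and that some matching has margin at most $k\ge1$.

- For $k<t\le n/3$, finding a matching of margin less than $t$ requires at least $\frac23\bigl(\frac{n(k+1)}{6t^2}\bigr)^{k+1}-1$ queries (Theorem 2). This holds in the model of [7], with two posts besides the last resorts, identical strict lists, and laminar capacities.
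- For $k\le t\le n$, a randomized algorithm finds a matching of margin $O(t)$ in time $\max\{1,nk/t^2\}^{6k}$ times a polynomial (Theorem 5). This holds for every matroid, and ties are allowed.
- With partial orders and parallel edges, even margin less than $n/3$ requires $n^{\Omega(k)}$ queries when $k<n/3$ (Theorem 3).

For lists with or without ties, the first two results give the complexity $2^{\Theta(n/\alpha^2)}$ for ratio $\alpha$, up to a polynomial factor (Theorem 11). Thus the threshold for randomized polynomial time is $\Theta(\sqrt{n/\log n})$. The lower bounds use no complexity assumption. They concern oracle access, and do not apply when the capacities are listed explicitly.

Hiding a set of small rank in a uniform matroid is a technique of Goemans, Harvey, Iwata and Mirrokni [3] and of Svitkina and Fleischer [13]. The latter also matched such bounds by repeated sampling, obtaining the threshold $\sqrt{n/\log n}$ for several submodular problems. Our characterization of the margin follows the dual certificates of [9, 10].

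The main work is to prove that the first lower bound is tight. A certificate consists of two nested sets, and sampling approximates the inner one. The resulting error is much larger than $k$, and sampling again for the outer set would amplify it. We avoid this by constructing an auxiliary matroid in which the unknown outer set has rank at most $5k$.

Section 2 contains the model and the hard instances. Section 3 characterizes the margin, Section 4 proves the lower bounds, and Section 5 gives the algorithm.

## 2 Preliminaries

For a vector $x$ and a set $U$ of its indices, we write $x(U):=\sum_{u\in U}x(u)$.

### 2.1 Problem formulation

An instance has a set $A$ of $n$ applicants, a set $E$ of edges partitioned into sets $E(a)$ for $a\in A$, and a matroid $\mathcal M$ on $E$ with rank function $r$. We call $a$ the *owner* of the edges in $E(a)$. Each applicant $a$ has a strict partial order $\succ$ on $E(a)$. The set $E(a)$ contains a *last resort*, which is worse than all its other edges and is a coloop of $\mathcal M$.

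The preferences are *lists with ties* if each $E(a)$ consists of linearly ordered indifference classes. Two edges of one class, possibly equal, are *tied*. In the model of [7], the classes are singletons, $E$ is the edge set of a simple bipartite graph between applicants and posts, and $\mathcal M$ is a direct sum of one matroid per post.

A *matching* is an independent set $N$ with exactly one edge $N(a)$ in each $E(a)$. An independent set with at most one edge per applicant can be completed to a matching by last resorts. Let $\Delta(N',N)$ be the number of applicants who prefer $N'$ to $N$, minus the number who prefer $N$ to $N'$. Define
$$\mathsf{mar}(N):=\max_{N'}\Delta(N',N),\qquad \mathsf{opt}:=\min_N\mathsf{mar}(N).$$
Thus $N$ is popular exactly when $\mathsf{mar}(N)=0$. An *$\alpha$-approximation algorithm* returns a matching of margin at most $\alpha\cdot\mathsf{opt}$ with probability at least $2/3$.

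Our algorithms need only an independence oracle, and our lower bounds hold even for a rank oracle. Polynomial time means polynomial in $|E|$, with unit cost per query.

### 2.2 Examples

Each of our two families starts from a matroid $\mathcal M_0$ that has a uniform matroid as a direct summand. We choose a hidden subset $H$ of that summand, and obtain $\mathcal M_H$ by adding the constraint $|I\cap H|\le k$ on independent sets $I$. The constraints remain laminar, so $\mathcal M_H$ is a matroid.

**Family A.** Let $1\le k<t\le n/3$. Every applicant ranks post $p_1$ first, post $p_2$ second, and the last resort third. In $\mathcal M_0$, the capacities of $p_1$ and $p_2$ are $n-2t$ and $t$. The set $H$ consists of $2t$ edges at $p_2$.

**Family B.** Let $1\le k<t$ and $n=3t$. There is a common post $p$ of capacity $t$. For each $i\in\{1,\dots,t\}$, there are applicants $a_i,b_i,c_i$ and posts $u_i,v_i$ of capacity one.

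Both $b_i$ and $c_i$ rank $u_i$ first, $v_i$ second, and the last resort third. For each $j\in\{1,\dots,t^2\}$, applicant $a_i$ has an edge $e_{ij}$ to $v_i$ and an edge $h_{ij}$ to $p$. Apart from the last resort, the only comparisons of $a_i$ are $e_{ij}\succ h_{ij'}$ for $j\ne j'$. The set $H$ contains one edge $h_{i,j(i)}$ for each $i$. Here $|E|=O(n^3)$.

### 2.3 Matroids

We use the following standard facts [2, 4, 12].

**(M1)** Let two matroids on $E$ and $w\in\mathbb Z_+^E$ be given. A common independent set of maximum weight $\omega$ can be found in polynomial time. Moreover, there are $w_1,w_2\in\mathbb Z_+^E$ with $w_1+w_2\ge w$ such that the maximum $w_1$-weight of an independent set of the first matroid and the maximum $w_2$-weight of an independent set of the second sum to $\omega$. This follows from total dual integrality of matroid intersection.

**(M2)** Let $P_a$ $(a\in A')$ be disjoint subsets of a matroid. Suppose that $\bigcup_{a\in Q}P_a$ has rank at least $|Q|-\delta$ for every $Q\subseteq A'$. Then an independent set with one representative from all but at most $\delta$ of the sets $P_a$ exists and can be found in polynomial time. This is the deficiency form of Rado's theorem.

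**(M3)** The polytope $P(r):=\{x\ge0\mid x(U)\le r(U)\text{ for all }U\subseteq E\}$ is the convex hull of the independent sets. Submodular functions can be minimized in polynomial time. Bounded linear programs with constraints of polynomial bit size and a polynomial-time separation oracle can be solved in polynomial time.

**(M4)** An integer-valued submodular function is a matroid rank function if it vanishes at $\emptyset$ and adding an element always increases it by $0$ or $1$.

## 3 Characterization

For $e\in E(a)$, define
$$B(e):=\{e'\in E(a)\mid e'\succ e\},\qquad C(e):=\{e'\in E(a)\mid e\not\succ e'\}.$$
Thus $B(e)\cup\{e\}\subseteq C(e)$. For a set $\Phi$ of edges, $B(\Phi)$ and $C(\Phi)$ denote the corresponding unions. For $X\subseteq Y\subseteq E$, define
$$S(Y):=\{e\mid B(e)\subseteq Y\},\qquad F(X,Y):=\{e\mid B(e)\subseteq X,\ C(e)\subseteq Y\},$$
and for a matching $N$, define
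$$\mathsf{cost}(N;X,Y):=r(X)+\bigl(r(Y)-|N\cap F(X,Y)|\bigr)+|N\setminus S(Y)|.$$
All three terms are nonnegative, since $F(X,Y)\subseteq Y$.

**Theorem 1.** *For arbitrary partial orders, every matching $N$ satisfies*
$$\mathsf{mar}(N)=\min_{X\subseteq Y\subseteq E}\mathsf{cost}(N;X,Y).$$

*Proof.* On $E(a)$, let $w$ be $2$ on $B(N(a))$, $1$ on the rest of $C(N(a))$, and $0$ elsewhere. Then $\Delta(N',N)=w(N')-n$. Hence $n+\mathsf{mar}(N)$ is the maximum weight of a common independent set of the applicants' partition matroid and $\mathcal M$.

Given $X\subseteq Y$, let $\lambda_a$ be $0$ if $N(a)\in F(X,Y)$, $1$ if $N(a)\in S(Y)\setminus F(X,Y)$, and $2$ otherwise. Then
$$\textstyle\sum_a\lambda_a+r(X)+r(Y)=n+\mathsf{cost}(N;X,Y).\tag{1}$$
Every $e\in E(a)$ satisfies $w(e)\le\lambda_a+\mathbf 1_X(e)+\mathbf 1_Y(e)$. Summing over any matching gives $\mathsf{mar}(N)\le\mathsf{cost}(N;X,Y)$.

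Conversely, take $w_1,w_2$ from (M1), with $\mathcal M$ as the second matroid. Put $X:=\{e\mid w_2(e)\ge2\}$ and $Y:=\{e\mid w_2(e)\ge1\}$. A base of $Y$ extending a base of $X$ has $w_2$-weight at least $r(X)+r(Y)$. Also, $w_1+w_2\ge w$ implies $\max_{e\in E(a)}w_1(e)\ge\lambda_a$. So the left side of (1) is at most $n+\mathsf{mar}(N)$. ∎

By (M1), we can compute $\mathsf{mar}(N)$ in polynomial time. We can also minimize $\mathsf{cost}(N;X,Y)$ over $N$ for given $X,Y$, using the weights $\mathbf 1_{F(X,Y)}+\mathbf 1_{S(Y)}$.

## 4 Lower Bounds

This section proves the following two theorems.

**Theorem 2.** *Let $1\le k<t\le n/3$. Every instance $\mathcal M_H$ of Family A has $\mathsf{opt}\le k$. Suppose that an algorithm makes at most $q$ rank queries and, on each of these instances, returns a matching of margin less than $t$ with probability at least $2/3$. Then*
$$q+1\ge\frac23\left(\frac{n(k+1)}{6t^2}\right)^{k+1}.$$

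**Theorem 3.** *Let $1\le k<t$ and $n=3t$. Every instance $\mathcal M_H$ of Family B has $\mathsf{opt}\le k$. Returning a matching of margin less than $n/3$ on each of them with probability at least $2/3$ requires at least $\frac23(n/3)^{k+1}-1$ rank queries. Hence, with partial orders and parallel edges, no $o(n)$-approximation algorithm makes polynomially many queries.*

Both proofs use the indistinguishability argument of [3, 13] in the following form.

**Lemma 4.** *Suppose that every matching of $\mathcal M_0$ has margin at least $t$. Let $H$ be random, and suppose that each independent set of $\mathcal M_0$ is dependent in $\mathcal M_H$ with probability at most $\varepsilon$. Then an algorithm making at most $q$ rank queries to $\mathcal M_H$ returns a matching of margin less than $t$ with probability at most $(q+1)\varepsilon$.*

*Proof.* Fix the random bits and run the algorithm on $\mathcal M_0$, allowing at most $q$ queries. Choose a base of each queried set. If the run returns a matching $N$, also choose a matching $N'$ with $\Delta(N',N)\ge t$.

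With probability at least $1-(q+1)\varepsilon$, all the chosen sets are independent in $\mathcal M_H$. The run on $\mathcal M_H$ then receives the same answers. It either returns no matching of $\mathcal M_H$, or returns $N$, which loses to $N'$ by at least $t$. ∎

*Proof of Theorem 2.* In $\mathcal M_H$, assign the owners of $H$ to their last resorts and everyone else to $p_1$. Let $X=\emptyset$, and let $Y$ consist of $H$ and the edges at $p_1$. The cost is $(n-2t+k)-(n-2t)=k$, so $\mathsf{opt}\le k$.

Now let $N$ be a matching of $\mathcal M_0$. At least $2t$ applicants are not at $p_1$. Choose disjoint sets $Q_1,Q_2$ of $t$ such applicants each, with everyone at $p_2$ in $Q_1$. Send $t$ occupants of $p_1$ to their last resorts, or all of them if there are fewer. Then move $Q_1$ to $p_1$ and $Q_2$ to $p_2$. This is feasible because $t\le n-2t$, and it wins by at least $t$.

Choose $H$ uniformly. An independent set of $\mathcal M_0$ has at most $t$ edges at $p_2$. It therefore becomes dependent with probability at most
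$$\binom t{k+1}\left(\frac{2t}n\right)^{k+1}\le\left(\frac{6t^2}{n(k+1)}\right)^{k+1}.$$
Lemma 4 gives the bound. ∎

*Proof of Theorem 3.* In $\mathcal M_H$, give $a_i$ the edge $e_{i,j(i)}$, assign $b_i$ to $u_i$, and leave $c_i$ at the last resort. Let $X=\emptyset$, and let $Y$ consist of $H$ and all edges at the posts $u_i,v_i$. The matched edges of $a_i$ and $b_i$ lie in $F(X,Y)$, and that of $c_i$ lies in $S(Y)$. Since $r(Y)=2t+k$, the cost is $k$.

Given a matching of $\mathcal M_0$, we gain one vote in each triple. If $u_i$ is empty, move $b_i$ there. Otherwise assume by symmetry that $b_i$ is at $u_i$.

- If $c_i$ is at $v_i$, move $c_i$ to $u_i$, $b_i$ to the last resort, and $a_i$ to an edge $e_{ij}$ better than its present edge.
- If $c_i$ is at the last resort, move $c_i$ to $v_i$. If $a_i$ holds some $e_{ij}$, move $a_i$ to the incomparable edge $h_{ij}$.

The result has at most $t$ edges at $p$, so it is a matching that wins by $t$.

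Choose the indices $j(i)$ independently and uniformly. Lemma 4 applies with $\varepsilon=\binom t{k+1}t^{-2(k+1)}\le t^{-(k+1)}$. Finally, if an algorithm makes $O(|E|^c)$ queries, fix $k\ge3c$. For large $n$, the algorithm cannot guarantee a ratio below $n/(3k)$. ∎

## 5 Algorithm

From now on, the preferences are lists with ties. The next theorem matches Theorem 2 up to constant factors in $t$ and in the exponent. We have not optimized the constants.

**Theorem 5.** *There is a randomized polynomial-time algorithm with the following property. Given any matroid, lists with ties, and integers $1\le k\le t\le n$ with $\mathsf{opt}\le k$, it returns a matching of margin at most $1000t$ with probability at least $\frac12\max\{1,nk/t^2\}^{-6k}$.*

For the analysis, fix $N^*$ and $X^*\subseteq Y^*$ with $\mathsf{cost}(N^*;X^*,Y^*)\le k$. Put
$$V:=N^*\cap F(X^*,Y^*),\quad k_1:=r(X^*),\quad k_2:=r(Y^*)-|V|,\quad k_3:=|N^*\setminus S(Y^*)|.$$
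Then $k_1+k_2+k_3\le k$. None of our procedures uses these objects. Since $V$ is an independent subset of $Y^*$, submodularity gives
$$r(Y\cup Y^*)\le r(Y)+|V\setminus Y|+k_2\qquad\text{for all }Y\subseteq E.\tag{2}$$

### 5.1 Sampling

For $T,W\subseteq E$, an applicant is *blocked* if it owns an edge of $S(T)\setminus S(W)$. Let $\mathsf{blk}(T,W)$ be the number of blocked applicants. This number cannot increase as $W$ grows.

Fix a linear extension of each preference list. For a matroid rank function $\rho$ on $E$, the procedure $\mathtt{Sample}(\rho,s)$ starts with $W$ equal to the closure of $\emptyset$ under $\rho$ and performs $s$ rounds. Each round draws an applicant $a$ uniformly and independently. If $E(a)\not\subseteq W$, it adds the first edge of $E(a)\setminus W$ to $W$ and takes the closure.

**Lemma 6.** *Let $1\le m\le s$ be integers and let $\rho(T)\le m$. The output $W$ of $\mathtt{Sample}(\rho,s)$ has $\rho(W)\le s$, and*
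$$\Pr[\mathsf{blk}(T,W)\le s]\ge\max\left\{1-\frac{nm}{s^2},\ \Bigl(1+\frac{2nm}{s^2}\Bigr)^{-m}\right\}.$$

*Proof.* The rank bound is immediate, and we may assume $s<n$. Call a round a *hit* if it draws a currently blocked applicant. Each $B(e)$ is an initial segment of a list, so a hit adds an edge of $T\setminus W$. This lowers $\rho(T\cup W)-\rho(W)$ by one, and no round raises it. Hence there are at most $m$ hits, and after $m$ hits nobody is blocked.

Let $\pi$ be the probability that more than $s$ applicants are blocked at the end. Each round is a hit with probability at least $\pi s/n$. Thus $\pi s^2/n\le m$, which is the first bound.

For the second, divide the rounds into $m$ consecutive groups of at least $s/(2m)$ rounds. A group *fails* if it has no hit and ends with more than $s$ blocked applicants. Put $\theta:=s^2/(2nm)$. Given any earlier history, a group fails with probability at most $\exp(-\theta)\le1/(1+\theta)$. So with probability at least $(1+1/\theta)^{-m}$ no group fails, and then $\mathsf{blk}(T,W)\le s$. ∎

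### 5.2 Residual matroids

For $Z\subseteq E$, put $D_Z(a):=S(Z)\cap E(a)$. For lists with ties, $e'\in C(e)$ implies $B(e')\subseteq B(e)$. This gives two properties.

**(D1)** If $e\in D_Z(a)$, then $C(e)\subseteq D_Z(a)$, with equality if $e\notin Z$.

**(D2)** If $e\in E(a)\setminus D_Z(a)$, then $D_Z(a)\subseteq B(e)$.

For $Y\supseteq Z$ and $W\subseteq E$, define
$$A_Z(Y):=\{a\mid D_Z(a)\subseteq Y\},\qquad\sigma_Z(Y):=r(Y)-|A_Z(Y)|,$$
$$r_Z(W):=\min_{Y\supseteq Z\cup W}\sigma_Z(Y)-\min_{Y\supseteq Z}\sigma_Z(Y).$$
A minimizer in the first term is said to *attain* $r_Z(W)$.

The function $\sigma_Z$ is submodular. Taking the union and intersection of minimizers shows that $r_Z$ is submodular too. Adding a set $W$ to $Y$ increases $\sigma_Z$ by at most $r(W)$. By (M4), $r_Z$ is therefore the rank function of a matroid, which we denote by $\mathcal R_Z$, and $r_Z\le r$. By (M3), we can compute $r_Z(W)$ and a set attaining it in polynomial time.

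If the lists are strict and $Z$ is the set of loops, then $r_Z$ is the rank after contracting the $f$-edges of [7].

Define
$$\beta(Z):=r(Z)+\mathsf{blk}(X^*,Z)+k.$$
Since $V\subseteq S(X^*)$, we have $|V\setminus S(Z)|\le\mathsf{blk}(X^*,Z)$.

**Lemma 7.** *Let $Z,W\subseteq E$ and $R:=N^*\setminus S(Z)$.*

1. *$r_Z(W\cup Y^*)\le r_Z(W)+|(V\cap R)\setminus W|+k_2$. In particular, $r_Z(Y^*)\le\beta(Z)$.*
2. *$r_Z(R)\ge|R|-\beta(Z)$.*
3. *If $Y$ attains $r_Z(W)$, then $\mathsf{cost}(N^*;Z,Y)\le r_Z(W)+2\beta(Z)+\mathsf{blk}(Y^*,W)$.*

*Proof.* **1.** Let $Y$ attain $r_Z(W)$. By (D1), the owner $a$ of an edge $e\in V\setminus(R\cup Y)$ has $D_Z(a)=C(e)\subseteq Y^*$. So $a\in A_Z(Y\cup Y^*)\setminus A_Z(Y)$. Together with (2), this gives
$$\sigma_Z(Y\cup Y^*)-\sigma_Z(Y)\le|(V\cap R)\setminus Y|+k_2.$$

**2.** The set $A_Z(Z\cup Y^*)$ contains the owners of $V\setminus(R\cup Z)$ by (D1). It also contains the owners of $R\cap S(Y^*)$ by (D2), and there are at least $|R|-k_3$ of these. Applying (2) to $Z$, we obtain
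$$\min_{Y\supseteq Z}\sigma_Z(Y)\le\sigma_Z(Z\cup Y^*)\le\beta(Z)-|R|.\tag{3}$$
For any $Y\supseteq Z$, each $a\in A_Z(Y)$ has $N^*(a)\in R\cup F(Z,Y)$ by (D1). Hence
$$r(Y)-|N^*\cap F(Z,Y)|\le\sigma_Z(Y)+|R|.\tag{4}$$
If $Y\supseteq R$, then $Y$ contains the disjoint subsets $R$ and $N^*\cap F(Z,Y)$ of $N^*$, so (4) gives $\sigma_Z(Y)\ge0$. The statement now follows from (3).

**3.** By (3) and (4), the middle term of the cost is at most $r_Z(W)+\beta(Z)$. The last term is at most $k_3+\mathsf{blk}(Y^*,W)$. Finally, $r(Z)+k_3\le\beta(Z)$. ∎

**Lemma 8.** *Let $Z\subseteq Z'$, and let $\Phi\subseteq S(Z')\setminus S(Z)$ have at most one edge per applicant. Every $U\supseteq C(\Phi)$ satisfies $r_{Z'}(U)\le r_Z(U)-r_Z(\Phi)$.*

*Proof.* Let $Y_0\supseteq Z'$ minimize $\sigma_{Z'}$, and let $Y$ attain $r_Z(Y_0\cup U)$. Since $\Phi\subseteq U$,
$$\sigma_Z(Y)-\sigma_Z(Y_0)\le r_Z(Y_0\cup U)-r_Z(Y_0)\le|\Phi\setminus Y_0|+r_Z(U)-r_Z(\Phi).$$
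The set $A_{Z'}(Y)\setminus A_{Z'}(Y_0)$ contains two groups of applicants.

- It contains each $a\in A_Z(Y)\setminus A_Z(Y_0)$. Indeed, $D_Z(a)$ has an edge outside $Z'$, so $D_{Z'}(a)=D_Z(a)$ by (D1).
- It contains the owner $a$ of each $e\in\Phi\setminus Y_0$, since $D_{Z'}(a)=C(e)\subseteq U$ by (D1).

The groups are disjoint, because in the second case $D_Z(a)\subseteq B(e)\subseteq Y_0$ by (D2). Therefore
$$r_{Z'}(U)\le\sigma_{Z'}(Y)-\sigma_{Z'}(Y_0)\le\sigma_Z(Y)-\sigma_Z(Y_0)-|\Phi\setminus Y_0|,$$
which proves the lemma. ∎

### 5.3 An auxiliary matroid

The edges of $V\setminus S(Z)$ can make $r_Z(Y^*)$ much larger than $k$. The next lemma accounts for all but $O(k)$ of them.

**Lemma 9.** *Given $Z$, we can compute in polynomial time a set $\Gamma\subseteq E$ and a set $J\subseteq E\setminus S(Z)$ with at most one edge per applicant such that:*

1. *$r_Z(\Gamma)\le24\beta(Z)$ and $|J|-r_Z(J)\le18\beta(Z)$.*
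2. *All but at most $4k_1$ edges of $V\setminus S(Z)$ lie in $\Gamma$ or are tied with an edge of $J$.*

*Proof.* Consider the linear program with variables $g\in P(r)$, $x\in P(r_Z)$, $d\in[0,1]^A$, $z\in[0,1]^E$ and $\zeta\in[0,|E|]$ that minimizes $d(A)+\zeta$ subject to
$$g(D_Z(a))+x(C(e))+d(a)+z(e)\ge1\qquad(a\in A,\ e\in E(a)),\tag{5}$$
$$z(I)\le\zeta\qquad(I\text{ independent in }\mathcal R_Z).$$
Separation reduces to submodular minimization and the greedy algorithm, so (M3) applies. Let $\Lambda$ be the optimal value.

To bound $\Lambda$, let $R:=N^*\setminus S(Z)$ and let $R'$ be a base of $R$ in $\mathcal R_Z$. Take
$$g=\mathbf 1_{N^*},\qquad x=\mathbf 1_{R'},\qquad z=\mathbf 1_{Y^*},\qquad\zeta=r_Z(Y^*).$$
Let $d$ indicate the owners of $(R\setminus R')\cup(N^*\setminus S(Y^*))$. If $g(D_Z(a))=d(a)=0$, then $N^*(a)\in R'\cap S(Y^*)$. In that case, each $e\in E(a)$ has $e\in Y^*$ or $N^*(a)\in C(e)$. Thus (5) holds, and Lemma 7 gives $\Lambda\le2\beta(Z)+k_3\le3\beta(Z)$.

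We now round an optimal solution. Lower each $z(e)$ to the smallest nonnegative value allowed by (5). Then $z$ is constant on indifference classes. Put $\Gamma_0:=\{e\mid z(e)\ge1/2\}$. We have
$$x(\Gamma_0)\le r_Z(\Gamma_0)\le2\zeta,\qquad\textstyle\sum_ex(e)z(e)\le\zeta,\tag{6}$$
where the last inequality uses (M3).

Call $a$ *active* if $E(a)\not\subseteq\Gamma_0$. For such $a$, let $K(a)$ be its best class outside $\Gamma_0$, and let $z_a<1/2$ be the value of $z$ on that class. Put
$$\xi_a:=x(K(a)),\qquad\gamma_a:=g(D_Z(a))+d(a)+x(E(a)\cap\Gamma_0).$$
By (5), $1-\xi_a\le\gamma_a+z_a$. If $\xi_a\le1$, then $z_a\le\xi_az_a+(1-\xi_a)/2$, and hence
$$1\le\xi_a+2\gamma_a+2\xi_az_a.$$
This inequality also holds if $\xi_a>1$. Summing it over a set $Q$ of active applicants and using (6) gives
$$|Q|\le r_Z\Bigl(\bigcup_{a\in Q}K(a)\Bigr)+2r\Bigl(\bigcup_{a\in Q}D_Z(a)\Bigr)+6\Lambda.$$

Apply (M2) to $\mathcal R_Z\oplus\mathcal M\oplus\mathcal M$, offering $a$ the set $K(a)$ in the first summand and $D_Z(a)$ in each of the other two. All but at most $6\Lambda$ active applicants receive a representative. Let $I_1,I_2,I_3\subseteq E$ be the representatives in the three summands.

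Start with $\Gamma$ equal to the closure of $\Gamma_0$ in $\mathcal R_Z$. Each remaining active applicant in turn picks a best edge outside $\Gamma$, if it has one. We add that edge to $\Gamma$ and take the closure again. The set $I_4$ of picked edges is independent in $\mathcal R_Z$, and $|I_4|\le6\Lambda$. Put $J:=(I_1\cup I_4)\setminus S(Z)$. Then $r_Z(\Gamma)\le8\Lambda$ and $|J|-r_Z(J)\le6\Lambda$, which proves statement 1.

Suppose that $e\in V\setminus S(Z)$ is outside $\Gamma$ and is tied with no edge of $J$. Its owner $a$ is active and has an edge $e'$ in one of $I_1,\dots,I_4$. If $e'\in I_2\cup I_3$, then $e'\succ e$ by (D2). Otherwise $e'$ is at least as good as $e$ by construction. It cannot be tied with $e$, since it would then lie outside $S(Z)$ and hence in $J$.

In all cases, $e'\in B(e)\subseteq X^*$. Since $r_Z\le r$, each of $I_1,\dots,I_4$ is independent in $\mathcal M$ and has at most $k_1$ edges in $X^*$. This proves statement 2. ∎

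**Lemma 10.** *Given $Z$, we can construct in polynomial time a polynomial-time rank oracle $\rho$ for a matroid on $E$ such that:*

1. *$\rho(Y^*)\le5k$.*
2. *For every $W\subseteq E$, we can compute in polynomial time a set $Z'\supseteq Z$ with*
$$r(Z')-r(Z)+r_{Z'}(W)\le\rho(W)+42\beta(Z).$$

*Proof.* Take $\Gamma$ and $J$ from Lemma 9, and define
$$\tau(W):=\min_{\Phi\subseteq J}\Bigl[r(B(\Phi))+r_Z\bigl(W\cup\Gamma\cup C(\Phi)\bigr)-|\Phi|\Bigr],\qquad\rho(W):=\tau(W)-\tau(\emptyset).$$
The bracket is jointly submodular in $(W,\Phi)$, because rank functions are monotone and submodular and $B,C$ preserve unions. Adding an edge to $W$ increases it by $0$ or $1$. So $\rho$ is a matroid rank function by (M4), and (M3) evaluates it in polynomial time.

**1.** Let $\Phi_0$ be a minimizer for $\tau(\emptyset)$. Put
$$U_0:=\Gamma\cup C(\Phi_0),\qquad V_0:=V\setminus(S(Z)\cup U_0).$$
Let $\Phi_1$ consist of the edges of $J$ tied with an edge of $V_0$. By Lemma 9, $|\Phi_1|\ge|V_0|-4k_1$. The set $\Phi_1$ is disjoint from $\Phi_0$, because $V_0$ avoids $C(\Phi_0)$. Moreover, $B(\Phi_1)\subseteq X^*$ and $C(\Phi_1)\subseteq Y^*$. Using $\Phi_0\cup\Phi_1$ for $\tau(Y^*)$ and applying statement 1 of Lemma 7, we get
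$$\rho(Y^*)\le k_1+r_Z(U_0\cup Y^*)-r_Z(U_0)-|\Phi_1|\le k_1+k_2+|V_0|-|\Phi_1|\le5k.$$

**2.** Let $\Phi$ be a minimizer for $\tau(W)$. Put $Z':=Z\cup B(\Phi)$ and $U:=W\cup\Gamma\cup C(\Phi)$. Since $|\Phi|-r_Z(\Phi)\le|J|-r_Z(J)$, Lemmas 8 and 9 give
$$r_{Z'}(W)\le r_Z(U)-r_Z(\Phi)\le r_Z(U)-|\Phi|+18\beta(Z).$$
Adding $r(Z')-r(Z)\le r(B(\Phi))$ bounds the required quantity by $\tau(W)+18\beta(Z)$. Finally, $\tau(\emptyset)\le r_Z(\Gamma)\le24\beta(Z)$. ∎

### 5.4 The algorithm and its complexity

**Algorithm** `NearPopular`

**Step 1.** Set $Z:=\mathtt{Sample}(r,5t)$.

**Step 2.** Construct $\rho$ from $Z$ by Lemma 10, and set $W:=\mathtt{Sample}(\rho,5t)$.

**Step 3.** Compute $Z'$ from $W$ by Lemma 10, and find a set $Y$ attaining $r_{Z'}(W)$.

**Step 4.** Return a matching $N$ minimizing $\mathsf{cost}(N;Z',Y)$.

*Proof of Theorem 5.* Every step takes polynomial time. Suppose that $\mathsf{blk}(X^*,Z)\le5t$ and $\mathsf{blk}(Y^*,W)\le5t$. Then $\beta(Z)\le11t$. Also, $\beta(Z')\le\beta(Z)+r(Z')-r(Z)$. By Theorem 1 and Lemmas 7 and 10,
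$$\begin{aligned}\mathsf{mar}(N)\le\mathsf{cost}(N^*;Z',Y)&\le r_{Z'}(W)+2\beta(Z')+5t\\&\le2\rho(W)+86\beta(Z)+5t\le961t.\end{aligned}$$

Put $y:=nk/t^2$. Apply Lemma 6 to Step 1 with $m=k$ and, conditionally on $Z$, to Step 2 with $m=5k$. If $y\le2$, both assumptions hold with probability at least $\frac{23}{25}\cdot\frac35>\frac12$. If $y>2$, they hold with probability at least $(1+2y/5)^{-6k}\ge y^{-6k}$. ∎

Combining the two bounds gives our main result.

**Theorem 11.** *For lists with ties, any matroid, and any $\alpha\ge1$, there is an $\alpha$-approximation algorithm with running time $2^{O(n/\alpha^2)}|E|^{O(1)}$. Conversely, if $1\le\alpha\le\sqrt{n/48}$, every $\alpha$-approximation algorithm needs at least $\frac23\,2^{n/(48\alpha^2)}-1$ rank queries, even for strict lists in the model of [7] with $|E|=3n$.*

*Proof.* For the lower bound, put $k:=\lfloor n/(48\alpha^2)\rfloor$ and $t:=\lfloor\alpha k\rfloor+1$. Then $1\le k<t\le2\alpha k\le n/3$ and
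$$\frac{n(k+1)}{6t^2}\ge\frac n{24\alpha^2k}\ge2.$$
Since $\alpha k<t$, Theorem 2 applies.

For the upper bound, first let $\alpha\ge2000$. Run the algorithm of [10, Corollary 1.1], which finds a popular matching in polynomial time if one exists. If none exists, consider each $k\in\{1,\dots,n\}$ with
$$t:=\min\{n,\lfloor\alpha k/1000\rfloor\}\ge k.$$
Put $L:=4\cdot10^6\,n/\alpha^2$. Then
$$\max\{1,nk/t^2\}^{6k}\le\max\{1,L/k\}^{6k}\le2^{6L}.$$
Run `NearPopular` $\lceil4\cdot2^{6L}\rceil$ times for each $k$, and return the matching of smallest margin. By Theorem 5, the runs with $k=\mathsf{opt}$ attain ratio $\alpha$ with probability at least $2/3$.

For $\alpha<2000$, it suffices to solve the problem exactly in time $2^{O(n)}|E|^{O(1)}$. Take $N^*,X^*,Y^*$ of cost $\mathsf{opt}$. Replace $X^*$ by the closure of $B(V)$, and $Y^*$ by the closure of $C(V)\cup B(N^*\cap S(Y^*))$. The cost does not increase. Both sets now have rank at most $n+\mathsf{opt}\le2n$, and each is the closure of a union of initial segments, one from each list.

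Add these segments in a fixed order of the applicants. The $n$ rank increments determine the resulting closed set, because nested closed sets of equal rank coincide. We can reconstruct the set from the increments by scanning the lists. There are at most $\binom{3n}n\le8^n$ sequences of increments. We therefore enumerate all nested pairs of such sets, minimize the cost for each pair, and return the best matching. It is optimal by Theorem 1. ∎

## References

[1] D. J. Abraham, R. W. Irving, T. Kavitha, and K. Mehlhorn. Popular matchings. *SIAM Journal on Computing*, 37(4):1030–1045, 2007.

[2] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[3] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *Proceedings of SODA*, pages 535–544, 2009.

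[4] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] C.-C. Huang, T. Kavitha, D. Michail, and M. Nasre. Bounded unpopularity matchings. *Algorithmica*, 61(3):738–757, 2011.

[6] Y. Iwamasa, Y. Kobayashi, R. Mahara, and K. Takazawa. A matroid generalization of weighted popular matching: Characterization and algorithm. arXiv:2610.17744, 2026.

[7] N. Kamiyama. Popular matchings under matroid constraints. MI Preprint Series 2014-1, Kyushu University, 2014.

[8] N. Kamiyama. Popular matchings with ties and matroid constraints. *SIAM Journal on Discrete Mathematics*, 31(3):1801–1819, 2017.

[9] T. Kavitha, T. Király, J. Matuschke, I. Schlotter, and U. Schmidt-Kraepelin. The popular assignment problem: When cardinality is more important than popularity. In *Proceedings of SODA*, 2022. arXiv:2110.10984.

[10] T. Kavitha, K. Makino, I. Schlotter, and Y. Yokoi. Arborescences, colorful forests, and popularity. In *Proceedings of SODA*, 2024. arXiv:2310.19455.

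[11] R. M. McCutchen. The least-unpopularity-factor and least-unpopularity-margin criteria for matching problems with one-sided preferences. In *Proceedings of LATIN*, pages 593–604, 2008.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.
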